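# The Span Rule for Support Vector Machines: Error Prediction from a Single Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the test error of a Support Vector Machine (SVM) from its training set. The span rule of Vapnik and Chapelle, also derived by Opper and Winther, does this from a single fit. Its justification assumes that deleting a training point leaves the other support vectors unchanged. We prove that the rule is accurate without this hypothesis.

We treat the hard-margin and squared-hinge SVMs without offset. The features are Gaussian and infinite-dimensional, with a spectral condition that includes all summable power laws. The labels may follow any rule. With $n$ training points and $m<n$ support vectors, the span rule differs from the test error by $\tilde O(\sqrt m/n)$ in probability. The same holds for a simpler rule, which compares each dual coefficient with one Stieltjes transform. For the hard-margin SVM and power-law spectra, both rules have vanishing *relative* error, even when the test error tends to zero.

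## 1 Introduction

Given features $x_1,\dots,x_n$, labels $y_i\in\{\pm1\}$ and a ridge $\lambda\ge0$, the SVM predictor is $w=\sum_i\alpha_iy_ix_i$, where

$$
\alpha=\arg\max_{\alpha\ge0}\ \sum_i\alpha_i-\tfrac12\alpha^\top G\alpha,\qquad G_{ij}=y_iy_j\langle x_i,x_j\rangle+\lambda\delta_{ij}.
$$

The case $\lambda=0$ is the hard margin, and $\lambda>0$ is the squared hinge loss. Let $S=\{i:\alpha_i>0\}$ be the set of support vectors, let $m=|S|$, and let $G_S$ be the corresponding submatrix. The *span rule* [1, 2] predicts the test error by

$$
\hat R_{\rm span}=\frac1n\#\big\{i\in S:\ \alpha_i\ge(G_S^{-1})_{ii}\big\}.
$$

The rule is accurate in experiments and is a classical criterion for choosing kernels [3]. It equals the leave-one-out error if the other support vectors stay the same whenever a point is deleted. Vapnik and Chapelle already observed that this usually fails [1]. Whether the rule nevertheless estimates the test error has, to our knowledge, remained open. The usual analyses of approximate cross-validation do not apply, because the hard margin has no Hessian, the dimension is infinite, and the quantity to be estimated may vanish with $n$.

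### 1.1 Contributions

We answer this question for Gaussian features and an arbitrary conditional law of the labels.

1. We show that for almost every support vector, the distance to the span of the others is nearly one common number. This remains true throughout the deletion of that point, although the support set may change.

2. We prove that the span rule is within $\tilde O(\sqrt m/n)$ of the test error of the fitted classifier.

3. We prove the same for the *trace rule*
$$
\hat R_{\rm tr}=\frac1n\#\{i\in S:\ \alpha_i\ge v\},\qquad v=\frac1m\operatorname{Tr}\big[G_S^{-1}\big].
$$
Here $v$ is the Stieltjes transform at $-\lambda$ of the Gram matrix of the support vectors.

4. For the hard margin and eigenvalues of order $k^{-\beta}$, both rules have relative error $\tilde O(n^{-1/(2+\beta)})$, uniformly over all label rules.

The proofs are in the Appendix. Their main step shows that the support vectors determine the predictor accurately in every direction except that of the predictor itself, in which an error only rescales the margins.

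### 1.2 Related Works

The support vector count and the estimator of Joachims [4] bound the leave-one-out error from above. Campi and Garatti [5] obtain two-sided bounds for the probability of violating the margin. For the misclassification error, these give only an upper bound.

Approximate leave-one-out estimation is known to be consistent for smooth losses when the dimension is proportional to $n$ [6], including with $\ell_1$ penalties [7]. A formula for the SVM is derived in [8], without a consistency theorem. The closest results are those of Bellec [9], who obtains trace-based corrections for Gaussian features. He assumes single-index labels, a loss with Lipschitz derivative, and a bounded ratio of dimension to sample size. Tan and Bellec [10] treat non-smooth regression along a fixed number of primal–dual iterations.

For ridge regression, dual coefficients are normalized by the Stieltjes transform of the Gram matrix in generalized cross-validation [11] and in the kernel alignment risk estimator of Jacot et al. [12]. Dimension-free guarantees are given in [13]. The trace rule applies this normalization to a submatrix selected by the labels, which those results do not cover.

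The error of the SVM has also been computed from the data distribution, in the proportional regime [14] and for power-law spectra [15]. These formulas require the covariance and the target to be known.

Our proofs use several known devices: the solution path of [16], the splitting of the spectrum in [17], the small-ball method [18], sample compression [19], and the second-moment analysis of leave-one-out estimates [20].

### 1.3 Outline

Section 2 describes the model. Section 3 studies the effect of deleting a point. Section 4 deduces the guarantees for the two rules.

## 2 Setup

### 2.1 Features and Labels

The pairs $(x_i,y_i)$ are i.i.d. copies of $(x,y)$. We write $a=yx$ and $a_i=y_ix_i$.

**Assumption.** We have $x=\Sigma^{1/2}z\in\ell^2$, where $z$ has i.i.d. standard Gaussian coordinates. The covariance $\Sigma=\operatorname{diag}(d_1,d_2,\dots)$ has positive, nonincreasing and summable eigenvalues. The tail sums $r_k=\sum_{l\ge k}d_l$ satisfy

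$$
r_k\le C_0\,r_{2k}\qquad\text{for all }k\ge1 .
$$

This holds whenever $d_k=\Theta(k^{-\beta})$ with $\beta>1$. Nothing is assumed about the law of $y$ given $x$. That law, the spectrum and $\lambda$ may all depend on $n$.

Almost surely $G$ is positive definite, so $\alpha$ is unique. For $A\subset[n]$ we write $V_A=G_A^{-1}$.

### 2.2 Test Error and Leave-One-Out Error

The test error of $w$ is $R(w)=\mathbb P_a(\langle a,w\rangle\le0)$. We write $R$ for its value at the SVM predictor. To any $w$ we associate

$$
u=\Sigma^{1/2}w,\qquad \rho=\|u\|,\qquad \mu=\frac{n}{\sqrt{1+\rho^2}} .
$$

Thus $\langle x,w\rangle=\langle z,u\rangle$ is Gaussian with standard deviation $\rho$.

A superscript $(i)$ refers to the SVM trained without point $i$. Set

$$
t_i=\langle a_i,w^{(i)}\rangle,\qquad b_i=(1-t_i)_+,\qquad \hat R_{\rm loo}=\frac1n\#\{i:\ b_i\ge1\}.
$$

We have $i\in S$ if and only if $b_i>0$. The span rule replaces $b_i$ by the *proxy* $\alpha_i/(V_S)_{ii}$, and the trace rule replaces it by the proxy $\alpha_i/v$.

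### 2.3 Conventions

Let $L=\log n$ and fix an exponent $\omega\ge1$. We write $U\lesssim U'$ if $U\le L^cU'$ for a constant $c$, and $U\approx U'$ if this holds in both directions. We assume $n\ge n_0$. The constants $c$ and $n_0$ depend only on $C_0$ and $\omega$.

The event $\mathcal E$ is defined in Appendix A.2. It has probability at least $1-n^{-10}$.

## 3 Leave-One-Out Margins and Spans

### 3.1 Number of Support Vectors

The number of support vectors is determined, up to logarithms, by the scale of the predictor. Few of them have a large $b_i$.

**Proposition 1** (proved in Appendix A.3). *On $\mathcal E$,*

$$
m\approx\mu,\qquad R\lesssim\frac mn,\qquad \sum_i\min\Big(1,\frac{b_i^2}m\Big)\lesssim1 .
$$

### 3.2 Approximation of the Margins from the Training Data

**Theorem 2** (proved in Appendix A.4). *There are a constant $c_2$ and a random variable $\Lambda\ge1$ with $\mathbb E\Lambda\lesssim1$ such that the following holds on $\mathcal E$, whenever $\rho\ge L^{-\omega}$ and $\Lambda\le L^{-c_2}\sqrt m$.*

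*There is a set $S'\subset S$ with $|S\setminus S'|\lesssim\Lambda^2$ on which both proxies $\hat b_i$ satisfy*

$$
\Big|\frac{\hat b_i}{b_i}-1\Big|\le\frac14\qquad\text{and}\qquad\Big|\frac{\hat b_i}{b_i}-1\Big|\lesssim\frac{\Lambda(1+b_i)}{\sqrt m}.
$$

*Moreover, $\#\{i\in S':|t_i|\le\delta\}\lesssim\Lambda\delta m$ for every $\delta\in[1/n,1]$.*

### 3.3 Concentration of the Leave-One-Out Error

**Theorem 3** (proved in Appendix A.5). *There is a random variable $Y\ge1$ with $\mathbb EY\lesssim1$ such that, on $\mathcal E\cap\{\rho\ge L^{-\omega}\}$,*

$$
|\hat R_{\rm loo}-R|\lesssim\frac{Y\sqrt m}n .
$$

## 4 Error Prediction with the Span and Trace Rules

### 4.1 Absolute Error

**Theorem 4.** *Let $\lambda\ge0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, the following holds. If $m<n$, or if $\rho\ge L^{-\omega}$, then*

$$
|\hat R_{\rm span}-R|+|\hat R_{\rm tr}-R|\le\frac{(\log n)^c}{\eta^2}\,\frac{\sqrt m}{n}.
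$$

*Proof.* The bound is trivial for $\eta<1/n$, so let $\eta\ge1/n$ and work on $\mathcal E$. If $j\notin S$, then $w=w^{(j)}$, and property (E4) of $\mathcal E$ gives $1\le t_j\le L\rho$. Hence $\rho\ge L^{-\omega}$ in both cases.

For either proxy, count the $i\in S$ with $\mathbf 1\{\hat b_i\ge1\}\ne\mathbf 1\{b_i\ge1\}$. If $\Lambda>L^{-c_2}\sqrt m$, there are at most $m\lesssim\Lambda^2$ of them.

Otherwise Theorem 2 applies. A disagreement at $i\in S'$ forces $b_i\le4/3$. It therefore forces $|t_i|\le1$ and $|t_i|=|b_i-1|\lesssim\Lambda/\sqrt m$. So there are $\lesssim\Lambda^2\sqrt m$ disagreements in total.

By Theorem 3, each rule has error $\lesssim(\Lambda^2+Y)\sqrt m/n$. Markov's inequality for $\Lambda$ and $Y$ concludes the proof. ∎

**Remark.** The condition $m<n$ can be checked on the training set. When it fails, the SVM coincides with ridge regression on the labels.

### 4.2 Relative Error

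For the hard margin and power-law spectra no side condition is needed, and the error of the rules is negligible compared with $R$.

**Theorem 5** (proved in Appendix A.6). *Let $\lambda=0$ and $d_k=\Theta(k^{-\beta})$ with $\beta>1$. Let $\eta\in[n^{-1/2},1)$. With probability at least $1-\eta$,*

$$
m\gtrsim n^{2/(2+\beta)},\qquad \frac{\eta m}n\lesssim R\lesssim\frac mn,
$$

*and both $\hat R=\hat R_{\rm span}$ and $\hat R=\hat R_{\rm tr}$ satisfy*

$$
\Big|\frac{\hat R}R-1\Big|\lesssim\frac1{\eta^3\sqrt m}\lesssim\frac{n^{-1/(2+\beta)}}{\eta^3}.
$$

*The constants depend only on $\beta$ and on the constants in $\Theta(k^{-\beta})$.*

For fixed $\eta$ this gives $|\hat R-R|\lesssim\sqrt{R/n}$. Up to logarithms, this is the accuracy of a fresh test set of size $n$.

## 5 Conclusion

For Gaussian features and arbitrary labels, the span rule estimates the test error without any hypothesis that the support set stays fixed. Its diagonal entries can also be replaced by their average. We have not optimized the logarithms or the dependence on $\eta$. The proofs do not cover non-Gaussian features, an offset, or the unsquared hinge loss with a finite penalty.

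## References

[1] V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

[2] M. Opper, O. Winther. Gaussian processes and SVM: mean field and leave-one-out. In *Advances in Large Margin Classifiers*, 2000.

[3] O. Chapelle, V. Vapnik, O. Bousquet, S. Mukherjee. Choosing multiple parameters for support vector machines. *Machine Learning*, 2002.

[4] T. Joachims. Estimating the generalization performance of an SVM efficiently. *ICML*, 2000.

[5] M. Campi, S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *JMLR*, 2021.

[6] K. Rahnama Rad, A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*, 2020.

[7] A. Auddy, H. Zou, K. Rahnama Rad, A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. *AISTATS*, 2024.

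[8] S. Wang, W. Zhou, H. Lu, A. Maleki, V. Mirrokni. Approximate leave-one-out for fast parameter tuning in high dimensions. *ICML*, 2018.

[9] P. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

[10] K. Tan, P. Bellec. Generalization error estimation for primal–dual algorithms in non-smooth regression. arXiv:2608.13870.

[11] G. Golub, M. Heath, G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 1979.

[12] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*, 2020.

[13] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv, 2024.

[14] A. Montanari, F. Ruan, B. Saeed, Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176.

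[15] H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655.

[16] G. Cauwenberghs, T. Poggio. Incremental and decremental support vector machine learning. *NIPS*, 2000.

[17] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[18] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[19] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[20] W. Rogers, T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.

[21] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## Appendix A: Proofs

The Appendix is organized as follows.

1. Sections A.1 and A.2 introduce the objects and the event $\mathcal E$.
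2. Sections A.3 to A.6 prove the results of the main text.
3. Section A.7 bounds the probability of $\mathcal E$.

### A.1 Objects of Interest and General Strategy

We delete a point gradually, by lowering the margin required of it. We show that the predictor moves slowly during this process, so that few points enter or leave the support set.

**Configurations.** Let $I$ be $[n]$ or $[n]$ with one index removed. Give one index $i\in I$ a target $\tau\le1$, and give the others target $1$. There is a unique $\alpha\ge0$, indexed by $I$, such that $w=\sum_j\alpha_ja_j$ satisfies

$$
\langle a_j,w\rangle+\lambda\alpha_j\ge\text{target}_j,\quad\text{with equality if }\alpha_j>0 .
$$

We call this solution a *configuration*, and use $S,m,u,\rho,\mu$ for it as well. By uniqueness,

$$
j\in S\iff\text{the solution computed without }j\text{ has }\langle a_j,w\rangle<\text{target}_j. \tag{1}
$$

The *path of $i$ in $I$* is obtained by varying $\tau$. As for any strictly convex quadratic program, it is continuous and piecewise affine. Let $t$ be the margin of $i$ under the solution without $i$. For $\tau\le t$ the path equals that solution. In particular, every SVM with at most two points deleted is a configuration.

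For $\tau>t$ we have $i\in S(\tau)$, and $\dot\alpha=V_{S(\tau)}e_i$ on each piece. Hence, if $t<1$,

$$
\alpha_i(1)=\int_t^1\big(V_{S(\tau)}\big)_{ii}\,d\tau. \tag{2}
$$

**Spans.** Let $X_A$ have rows $x_j$ for $j\in A$, and set

$$
M_A=\mathrm{Id}-X_A^\top(X_AX_A^\top+\lambda)^{-1}X_A,\qquad\Gamma_A=\Sigma^{1/2}M_A\Sigma^{1/2}.
$$

Adding an index to $A$ subtracts a positive semidefinite operator of rank one from $\Gamma_A$. For $i\notin A$, the Schur complement formula gives

$$
1/(V_{A\cup\{i\}})_{ii}=\lambda+\langle x_i,M_Ax_i\rangle=\lambda+z_i^\top\Gamma_Az_i. \tag{3}
$$

Call $h\in\ell^2$ *$A$-admissible* if $\|h\|\le1$ and $\|X_Ah\|^2\le\lambda$. Since $M_A\preceq\mathrm{Id}$ and $\|X_AM_AX_A^\top\|\le\lambda$, the operator $M_A^{1/2}$ maps the unit ball to admissible vectors. Therefore

$$
\langle f,M_Af\rangle\le\sup\{\langle f,h\rangle^2:\ h\text{ is }A\text{-admissible}\}. \tag{4}
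$$

**Local norm.** We measure changes of the predictor by

$$
\|p\|_u^2=\langle p,(\mathrm{Id}+uu^\top)^{-1}p\rangle=\min\{\xi^2+\|q\|^2:\ p=\xi u+q\}.
$$

If $\|u'-u\|_u=\delta\le\frac12$, then

$$
\|u'-u\|\le\delta\sqrt{1+\rho^2},\quad \tfrac23\mu\le\mu'\le2\mu,\quad\|\cdot\|_u\le\tfrac32\|\cdot\|_{u'},\quad|R(w')-R(w)|\le\frac{2\delta}\rho. \tag{5}
$$

The first three bounds follow from the definition and the triangle inequality. For the last, the two classifiers disagree with probability $\angle(u,u')/\pi$. If $2\delta<\rho$, this angle is acute and its sine is at most $2\delta/\rho$.

### A.2 The Good Event

Set $\gamma_m=\lambda+r_m$. The Assumption implies that $r_k\approx r_m$ whenever $k\approx m$. It also implies $d_k\le2r_{\lceil k/2\rceil}/k\le2C_0r_k/k$.

Given $m$, split vectors as $p=p_H+p_T$, where the head $p_H$ consists of the first $\lfloor m/L^2\rfloor$ coordinates. For $p=\Sigma^{1/2}h$,

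$$
\|p_T\|^2\lesssim\frac{r_m}m\|h\|^2. \tag{6}
$$

The event $\mathcal E$ consists of five properties.

**(E1)** For every set $S\subset[n]$ of any size $m\ge1$, and every $p=\Sigma^{1/2}h$,

$$
\|V_S\|\lesssim\frac1{\gamma_m},\qquad\sum_{j\in S}\langle z_j,p_H\rangle^2\lesssim m\|p_H\|^2,\qquad\sum_{j\in S}\langle z_j,p_T\rangle^2\lesssim r_m\|h\|^2 .
$$

**(E2)** For every $m\in[L^2,n]$ and every intersection $W$ of at most four half-spaces in the head coordinates,

$$
\#\{j:z_j\in W\}\le2n\,\mathbb P(z\in W)+m/8 .
$$

**(E3)** Every configuration satisfies $\mathbb P_a(\langle a,w\rangle<1)\lesssim m/n$.

**(E4)** We have $|t_j|\le L\rho^{(j)}$ for all $j$. Moreover, for all $i\ne j$, the path of $i$ in $[n]\setminus\{j\}$ satisfies

$$
\sup_{\tau\in J}|\langle a_j,w(\tau)-w(\tau_0)\rangle|\le\big(|\langle a_j,w(\tau_0)\rangle|+L\big)\int_J\|\dot u(\tau)\|_{u(\tau_0)}\,d\tau .
$$

This is required for $\tau_0=1$ and $J=[1-b,1]$, for every $b\in[n]$. It is also required for $\tau_0=\min(t,1)$ and $J=[\tau_0,1]$, with $t$ as in Section A.1.

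**(E5)** For each $i$, let $N=(\mathrm{Id}+u^{(i)}u^{(i)\top})^{-1/2}$, $\tilde\Gamma_A=N\Gamma_AN$ and $A_0=S^{(i)}$. Then, for all $A\not\ni i$,

$$
|z_i^\top\Gamma_{A_0}z_i-\operatorname{Tr}\tilde\Gamma_{A_0}|\lesssim\|\tilde\Gamma_{A_0}\|_F+t_i^2\|\tilde\Gamma_{A_0}\|,
$$

$$
|z_i^\top(\Gamma_A-\Gamma_{A_0})z_i|\lesssim\big(|A\triangle A_0|+t_i^2\big)\,\|\tilde\Gamma_A-\tilde\Gamma_{A_0}\| .
$$

Lemma 9 shows that $\mathbb P(\mathcal E)\ge1-n^{-10}$. The constants in this section and the next do not depend on $\omega$.

### A.3 Stability of the Predictor

Throughout this section we work on $\mathcal E$.

**Lemma 6.** *Every configuration satisfies the following.*

*(a) $\gamma_m^2\|\alpha\|^2\lesssim m$, $\ \gamma_m\|w\|^2\lesssim m$, $\ m\ge L^2$ and $m\approx\mu$.*

*(b) If $|A\cap S|\ge7m/8$ and $h$ is $A$-admissible, then $\|\Sigma^{1/2}h\|_u^2\lesssim\gamma_m/m$. Consequently,*

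$$
\Gamma_A\preceq L^c\,\frac{\gamma_m}m\,(\mathrm{Id}+uu^\top). \tag{7}
$$

*Proof.* (a) All targets are at most $1$, so (E1) gives

$$
\gamma_m\|\alpha\|^2\lesssim\alpha^\top G\alpha\le\sum_j\alpha_j\le\sqrt m\,\|\alpha\| .
$$

Together with $\|w\|^2\le\alpha^\top G\alpha$, this proves the first two bounds. By (6) and (E1),

$$
\|u_T\|\lesssim1,\qquad\sum_{j\in S}\langle z_j,u_T\rangle^2\lesssim m .
$$

On $S$ we have $\langle a_j,w\rangle=\text{target}_j-\lambda\alpha_j$, and $\lambda^2\|\alpha\|^2\lesssim m$. Therefore

$$
\sum_{j\in S\setminus\{i\}}\langle z_j,u_H\rangle^2\lesssim m,\qquad\langle z_i,u_H\rangle^2\lesssim\tau^2+m\ \text{ if }i\in S. \tag{8}
$$

Whatever the label, $|\langle x,w\rangle|<1$ implies $\langle a,w\rangle<1$. The former event has probability at least $\mu/(2n)$, so (E3) gives $\mu\lesssim m$.

If $m<L^2$, then $u=u_T$, so that $n\lesssim\mu\lesssim1$. This is impossible for large $n$, and hence $m\ge L^2$.

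By (8), there is $B\lesssim1$ such that $|\langle z_j,u_H\rangle|\le B$ for all but $m/8$ of the $j\in S$. Since $\|u_T\|\lesssim1$,

$$
\mathbb P(|\langle z,u_H\rangle|\le B)\le\min\Big(1,\frac B{\|u_H\|}\Big)\lesssim\frac\mu n. \tag{9}
$$

Applying (E2) to this slab gives $m\lesssim\mu$.

(b) Let $p=\Sigma^{1/2}h$. By (6), $\|p_T\|^2\lesssim\gamma_m/m$. Admissibility and (E1) give $\sum_{j\in A\cap S}\langle z_j,p_H\rangle^2\lesssim\gamma_m$. So there is $s>0$ with $s^2\lesssim\gamma_m/m$ such that $|\langle z_j,p_H\rangle|\le s$ for all but $m/8$ of these $j$.

At least $5m/8$ sample points therefore lie in

$$
W=\{z:\ |\langle z,u_H\rangle|\le B,\ |\langle z,p_H\rangle|\le s\}.
$$

By (E2), $\mathbb P(W)\ge m/(4n)\gtrsim\mu/n$. Since $\mathbb P(W)\le s/\|p_H\|$, we obtain

$$
\|p_H\|\lesssim sn/\mu\lesssim s\,(1+\|u_H\|).
$$

This suffices when $\|u_H\|\le1$.

Otherwise write $p_H=\xi u_H+q$ with $q\perp u_H$. The last bound gives $|\xi|\lesssim s$. Conditioning on $\langle z,u_H\rangle$ and using (9) gives $\mathbb P(W)\lesssim(\mu/n)\,s/\|q\|$, so $\|q\|\lesssim s$. The decomposition

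$$
p=\xi u+(q-\xi u_T+p_T)
$$

now shows that $\|p\|_u^2\lesssim\gamma_m/m$. Finally, (7) follows from (4) and the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *There is a deterministic $\kappa$ with $1\le\kappa\lesssim1$ such that the path of any $i$ in any $I$ has the following properties.*

*(a) Wherever $i\in S$, we have $1/(V_S)_{ii}\lesssim\gamma_m(1+\tau^2/m)$.*

*(b) If an interval $J\subset(-\infty,1]$ has endpoint $\tau_0$ and length at most $\sqrt{\mu(\tau_0)}/(4\kappa)$, then*

$$
\int_J\|\dot u(\tau)\|_{u(\tau_0)}\,d\tau\le\frac{2\kappa|J|}{\sqrt{\mu(\tau_0)}} .
$$

*Proof.* Write $V=V_S$ and $A=S\setminus\{i\}$.

(a) Let $h$ be $A$-admissible. By Lemma 6(b), $p=\Sigma^{1/2}h=\xi u+q$ with $\xi^2+\|q\|^2\lesssim\gamma_m/m$. Then

$$
\langle x_i,h\rangle=\xi\langle z_i,u_H\rangle+\langle z_i,q_H\rangle+\langle z_i,p_T\rangle .
$$

By (8) and (E1), its square is $\lesssim\gamma_m(1+\tau^2/m)$. Now apply (3) and (4).

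(b) On a piece with $i\notin S$ we have $\dot u=0$. On a piece with $i\in S$, we have $\|\dot w\|^2\le V_{ii}$ and $\langle a_j,\dot w\rangle=-\lambda V_{ji}$ for $j\in A$. Since $\lambda V^2\preceq V$, the vector $\dot w/\sqrt{V_{ii}}$ is $A$-admissible. Lemma 6 and (E1) give

$$
\|\dot u\|_u^2\lesssim V_{ii}\,\gamma_m/m\lesssim1/\mu .
$$

Choose $\kappa$ so that $\|\dot u\|_u\le\kappa/\sqrt\mu$. As long as $\|u(\tau)-u(\tau_0)\|_{u(\tau_0)}\le\frac12$, (5) gives

$$
\|\dot u(\tau)\|_{u(\tau_0)}\le(3/2)^{3/2}\,\kappa/\sqrt{\mu(\tau_0)}<2\kappa/\sqrt{\mu(\tau_0)} .
$$

At this speed the distance cannot reach $\frac12$ within $J$. Integrating proves the claim. ∎

**Lemma 8.** *The SVM on $[n]$, and each SVM with one point deleted, satisfies*

$$
\alpha_i\gtrsim\frac{\min(b_i,\sqrt\mu)}{\gamma_m},\qquad\sum_i\min\Big(1,\frac{b_i^2}\mu\Big)\lesssim1,\qquad\sum_i\min\Big(1,\frac{b_i^2}{\mu^{(i)}}\Big)\lesssim1 .
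$$

*Proof.* Let $b_i'=\min(b_i,\sqrt\mu/(4\kappa))$. For $\tau\in(1-b_i',1]$, Lemma 7(b) and (5) give $\mu(\tau)\approx\mu$. Hence $m(\tau)\approx m$ and $\tau^2\lesssim m(\tau)$. Lemma 7(a) and (2) then give $\alpha_i\gtrsim b_i'/\gamma_m$, which is the first bound.

Squaring, summing and using Lemma 6(a) gives the second bound. It shows that only $\lesssim1$ indices have $b_i\ne b_i'$. All other indices have $\mu^{(i)}\ge\frac23\mu$, which gives the third bound. ∎

Proposition 1 follows from Lemma 6(a), (E3) and Lemma 8.

**Stable points.** Set $\varepsilon_*=L^{-\omega}/(400\kappa)$. For the SVM on $[n]$, call $i$ *stable* if $b_i\le\varepsilon_*\sqrt\mu$. By Lemma 8, only $\lesssim1$ points are unstable. If $i$ is stable and $\rho\ge L^{-\omega}$, then Lemma 7(b) and (5) give

$$
\|u^{(i)}-u\|_u\le\frac{2\kappa b_i}{\sqrt\mu},\qquad\mu^{(i)}\ge\tfrac23\mu,\qquad|\rho^{(i)}-\rho|\le\frac\rho{100}. \tag{10}
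$$

### A.4 Approximation of the Margins: Proof of Theorem 2

**Few margins are close to $0$ or $1$.** Define

$$
\Lambda=1+\sum_{s\in\{0,1\}}\sum_\delta\frac1{n\delta}\sum_{j=1}^n\rho^{(j)}\mathbf 1\{|t_j-s|\le\delta\},
$$

where $\delta$ ranges over the powers of two in $[1/n,1]$. Given the other points, $|t_j|$ is the absolute value of a centered Gaussian with standard deviation $\rho^{(j)}$. Each indicator thus has conditional mean at most $2\delta/\rho^{(j)}$, and $\mathbb E\Lambda\lesssim1$.

From now on, assume the hypotheses of the theorem. Since $n/\rho\lesssim m$, (10) gives

$$
\#\{j\text{ stable}:\ |t_j-s|\le\delta\}\lesssim\Lambda\delta m\qquad(s\in\{0,1\},\ 1/n\le\delta\le1). \tag{11}
$$

Let

$$
S'=\{i\in S:\ \Lambda(1+b_i)\le L^{-c_1}\sqrt m\}.
$$

We choose $c_1$ large, and then $c_2$ larger. The constants in (12) and (13) below do not depend on these choices.

Points of $S'$ are stable, so (11) gives the last claim of the theorem. Points of $S\setminus S'$ have $b_i\gtrsim\sqrt m/\Lambda$, so $|S\setminus S'|\lesssim\Lambda^2$ by Proposition 1.

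**Few support vectors change.** Fix $i\in S'$, consider its path in $[n]$, and set

$$
\nu=\max_{\tau\in[t_i,1]}|S(\tau)\triangle S| .
$$

Suppose that a stable $j\ne i$ changes status along this path. By (1), its margin along the path of $i$ in $[n]\setminus\{j\}$ takes the value $1$ at some $\tau\in[t_i,1]$. At $\tau=1$ that margin equals $t_j$.

Apply (E4) and Lemma 7(b) with $J=[1-\lceil b_i\rceil,1]$, using $\mu^{(j)}\ge\frac23\mu$. This gives

$$
|t_j-1|\le\ell\,(|t_j|+L),\qquad\ell=\frac{3\kappa(1+b_i)}{\sqrt\mu}\le\frac12 .
$$

Hence $|t_j-1|\le2\ell(L+1)$, which is at most $1$ for large $c_1$. Counting these $j$ by (11), and adding $i$ and the unstable points, we get

$$
\nu\lesssim\Lambda(1+b_i)\sqrt m. \tag{12}
$$

In particular, $\nu\le m/20$ for large $c_1$.

**The spans are nearly constant.** Let $\sigma_1\ge\sigma_2\ge\cdots$ denote the eigenvalues of an operator. Define

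$$
\theta(A)=\sum_{l\ge2}\sigma_l(\Gamma_A),\qquad g=\lambda+\theta(S).
$$

The top eigenvalue is omitted because (7) allows it to be large. We have $d_{l+m}\le\sigma_l(\Gamma_S)\le d_l$ by interlacing, and $\sigma_2(\Gamma_S)\lesssim\gamma_m/m$ by (7). Hence $g\approx\gamma_m$.

Fix $\tau\in(t_i,1]$, and let $A=S(\tau)\setminus\{i\}$ and $A_0=S^{(i)}$. Then $|A\triangle A_0|\le2\nu\le|A_0|/8$. Applying (7) to the configuration $w^{(i)}$ gives

$$
\|\tilde\Gamma_A\|+\|\tilde\Gamma_{A_0}\|\lesssim\gamma_m/m .
$$

We now compare $\operatorname{Tr}\tilde\Gamma_{A_0}$ with $\theta(S)$ in two steps.

- The operators $\tilde\Gamma_{A_0}$ and $\Gamma_{A_0}$ have the same compression to the hyperplane orthogonal to $u^{(i)}$. By interlacing, $|\operatorname{Tr}\tilde\Gamma_{A_0}-\theta(A_0)|\le2\|\tilde\Gamma_{A_0}\|$.

- Both $\Gamma_{A_0}$ and $\Gamma_S$ are obtained from $\Gamma_{A_0\cap S}$ by subtracting a positive semidefinite operator of rank at most $\nu$. By interlacing and (7), $|\theta(A_0)-\theta(S)|\le\nu\,\sigma_2(\Gamma_{A_0\cap S})\lesssim\nu\gamma_m/m$.

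It follows that $\|\tilde\Gamma_{A_0}\|_F^2\le\|\tilde\Gamma_{A_0}\|\operatorname{Tr}\tilde\Gamma_{A_0}\lesssim\gamma_m^2/m$. Now (3), (E5), (12) and $|t_i|\le1+b_i\le\sqrt m$ yield

$$
\Big|\frac1{(V_{S(\tau)})_{ii}}-g\Big|\lesssim\gamma_m\Big(\frac1{\sqrt m}+\frac{\nu+t_i^2}m\Big)\lesssim g\,\frac{\Lambda(1+b_i)}{\sqrt m}. \tag{13}
$$

**Conclusion.** By (13), $|g(V_{S(\tau)})_{ii}-1|\le\zeta_i$ on $(t_i,1]$, where $\zeta_i\lesssim\Lambda(1+b_i)/\sqrt m$, and $\zeta_i\le1/10$ for large $c_1$. Taking $\tau=1$, and also integrating with (2), we find

$$
|g(V_S)_{ii}-1|\le\zeta_i,\qquad|g\alpha_i/b_i-1|\le\zeta_i\qquad(i\in S').
$$

For $i\in S\setminus S'$, (E1) gives $g(V_S)_{ii}\lesssim1$. Proposition 1 and Cauchy–Schwarz give $\sum_{i\in S'}(1+b_i)\lesssim m$. Averaging over $S$,

$$
|gv-1|\lesssim\frac\Lambda{\sqrt m}+\frac{\Lambda^2}m\lesssim\frac\Lambda{\sqrt m}.
$$

This is at most $1/10$ for large $c_2$. Dividing $g\alpha_i/b_i$ by $g(V_S)_{ii}$ or by $gv$ proves the theorem. ∎

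### A.5 The Leave-One-Out Error: Proof of Theorem 3

**Localization.** The scale $\rho$ need not concentrate, so we treat each scale separately. Fix a power of two $\rho_0\in[L^{-\omega}/2,n^2]$, and put $\mu_0=n/\sqrt{1+\rho_0^2}$. Note that $1/\rho_0\lesssim\mu_0/n$.

Let $\chi:\mathbb R_+\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[\frac12,2]$, and equal to $0$ outside $[\frac14,4]$. Define

$$
\phi(w,a)=\chi\big(\rho(w)/\rho_0\big)\big(\mathbf 1\{\langle a,w\rangle\le0\}-R(w)\big),\qquad Q=\sum_{i=1}^n\phi(w^{(i)},a_i).
$$

We claim that

$$
\mathbb EQ^2\lesssim\mu_0. \tag{14}
$$

Call $w$ *tame* if $R(w)\le L^c\mu(w)/n$. By (E3) and Lemma 6(a), we can choose $c$ so that every configuration is tame on $\mathcal E$. A tame $w$ satisfies $\mathbb E_a|\phi(w,a)|\lesssim\mu_0/n$.

Since $|\phi|\le1$, the complement of $\mathcal E$ contributes $O(n^{-10})$ to each term below, which is negligible. In particular, the diagonal terms of $\mathbb EQ^2$ sum to $\lesssim\mu_0$.

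**Off-diagonal terms.** Let $w_0$ be the SVM without points $1$ and $2$. For $k=1,2$ put

$$
s_k=\langle a_k,w_0\rangle,\qquad\varepsilon_k=\min\Big(1,\frac{(1-s_k)_+}{\sqrt{\mu(w_0)}}\Big),\qquad\Delta_k=\phi(w^{(k)},a_k)-\phi(w_0,a_k).
$$

Since $\mathbb E_a\phi(w,a)=0$ for every $w$,

$$
\mathbb E[\phi(w^{(1)},a_1)\,\phi(w^{(2)},a_2)]=\mathbb E[\Delta_1\Delta_2].
$$

It suffices to show that $\mathbb E|\Delta_1\Delta_2|\lesssim\mu_0/n^2$. Exchangeability and the third bound of Lemma 8 give

$$
\mathbb E\varepsilon_k^2\lesssim1/n. \tag{15}
$$

*Case 1: $\varepsilon_2>\varepsilon_*$.* Use $|\Delta_2|\le2$, and integrate $|\Delta_1|$ over $a_1$ on the event that $w_0$ and $w^{(1)}$ are tame. Neither this event nor $\varepsilon_2$ depends on $a_1$. The contribution is $\lesssim(\mu_0/n)\,\mathbb P(\varepsilon_2>\varepsilon_*)\lesssim\mu_0/n^2$. The case $\varepsilon_1>\varepsilon_*$ is symmetric.

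*Case 2: $\varepsilon_1,\varepsilon_2\le\varepsilon_*$.* On $\mathcal E$, Lemma 7(b) shows that the path from $w_0$ to $w^{(1)}$ has length at most $2\kappa\varepsilon_2\le L^{-\omega}/200$ in the local norm at $w_0$. By (5), $\Delta_1$ vanishes outside the event

$$
\mathcal F=\{w_0\text{ is tame},\ \rho_0/8\le\rho(w_0)\le8\rho_0\},
$$

which depends only on points $3,\dots,n$.

On $\mathcal F$, (5) shows that passing from $w_0$ to $w^{(1)}$ changes the cutoff by $\lesssim\varepsilon_2$ and the test error by $\lesssim\varepsilon_2\mu_0/n$. By (E4), it changes the prediction on $a_1$ only if $|s_1|\le4\kappa L\varepsilon_2$. Therefore

$$
|\Delta_1|\lesssim F_1+\varepsilon_2h_1,\qquad F_1=\mathbf 1\{|s_1|\le4\kappa L\varepsilon_2\},\qquad h_1=\mathbf 1\{s_1\le0\}+\frac{\mu_0}n,
$$

and symmetrically for $\Delta_2$.

Let $\mathbb E_0$ and $\mathbb P_0$ be conditional on points $3,\dots,n$. Then $s_1$ and $s_2$ are independent, and on $\mathcal F$,

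$$
\mathbb P_0(|s_k|\le\delta)\lesssim\frac{\delta\mu_0}n,\qquad\mathbb E_0h_k^2\lesssim\frac{\mu_0}n .
$$

Moreover, $F_k=1$ implies $|s_k|\lesssim1$, and hence $\varepsilon_k\lesssim\mu_0^{-1/2}$. The product $(F_1+\varepsilon_2h_1)(F_2+\varepsilon_1h_2)$ has three kinds of terms.

- If $F_1F_2=1$, then $|s_1|,|s_2|\lesssim\mu_0^{-1/2}$. So $\mathbb E_0[F_1F_2]\lesssim\mu_0/n^2$.

- Integrating first over $a_1$,
$$
\mathbb E_0[F_1\varepsilon_1h_2]\lesssim\frac{\sqrt{\mu_0}}n\,\mathbb E_0[\varepsilon_2h_2]\lesssim\frac{\mu_0}{n^{3/2}}\big(\mathbb E_0\varepsilon_2^2\big)^{1/2}.
$$

- By independence and Cauchy–Schwarz,
$$
\mathbb E_0[\varepsilon_1h_1\varepsilon_2h_2]=\big(\mathbb E_0[\varepsilon_1h_1]\big)^2\lesssim\frac{\mu_0}n\,\mathbb E_0\varepsilon_1^2 .
$$

By (15), each term has expectation $\lesssim\mu_0/n^2$ on $\mathcal F$. This proves (14).

**Removing the cutoff.** Let $Y=1+\sum_{\rho_0}|Q|/\sqrt{\mu_0}$. There are $O(L)$ scales, so $\mathbb EY\lesssim1$.

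On $\mathcal E\cap\{\rho\ge L^{-\omega}\}$ we have $\rho\lesssim n$, so some scale $\rho_0$ is within a factor $\sqrt2$ of $\rho$. For this scale $\mu_0\approx m$. By (10), the cutoff equals $1$ at $w^{(i)}$ for every stable $i$. By (5), (10), Lemma 8 and Cauchy–Schwarz,

$$
\sum_{i\text{ stable}}|R(w^{(i)})-R|\lesssim\sum_{i\in S,\ i\text{ stable}}\frac{b_i}{\sqrt\mu}\lesssim\sqrt m .
$$

The unstable points contribute $\lesssim1$. Hence $n|\hat R_{\rm loo}-R|\lesssim|Q|+\sqrt m\lesssim Y\sqrt m$. ∎

### A.6 Relative Error: Proof of Theorem 5

Here $\gamma_m\approx m^{1-\beta}$. Fix a deterministic unit vector $e\in\ell^2$ that minimizes $\mathbb P(y\langle z,e\rangle\le0)$ up to $n^{-10}$.

By interlacing, $\Sigma(\mathrm{Id}-ee^\top)\Sigma$ has eigenvalues $\Theta(k^{-2\beta})$. We add to $\mathcal E$ the first bound of (E1) for this covariance, which fails with probability at most $n^{-10}$. Since $u=\sum_j\alpha_jy_j\Sigma z_j$, that bound gives

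$$
\rho^2\ge\|(\mathrm{Id}-ee^\top)u\|^2\gtrsim m^{1-2\beta}\|\alpha\|^2. \tag{16}
$$

**The side condition holds.** By (E1), the bound $\|w\|^2\le\sqrt m\|\alpha\|$ and (16),

$$
m=\sum_{j\in S}\langle x_j,w\rangle^2\lesssim m\rho^2+m^{1-\beta}\|w\|^2\lesssim m(\rho^2+\rho).
$$

Hence $\rho\ge L^{-\omega}$ for some constant $\omega\ge1$, which we now fix. Theorem 4 therefore applies.

**There are many support vectors.** By Lemma 6(a),

$$
n/m\lesssim1+\rho\lesssim1+\|w\|\lesssim m^{\beta/2}.
$$

Thus $m\gtrsim n^{2/(2+\beta)}$.

**The test error is comparable to $m/n$.** The upper bound is in Proposition 1. For the lower bound, $\Lambda\lesssim1/\eta$ with probability at least $1-\eta/3$. Apply (11) with $s=1$ and $\delta=\eta L^{-c}$, for a large $c$. It shows that at least half of the support vectors have $b_i\ge\delta$.

Lemma 8 then gives $\|\alpha\|^2\gtrsim\eta^2m^{2\beta-1}$. By (16),

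$$
\angle(u,e)\ge\frac{\|(\mathrm{Id}-ee^\top)u\|}\rho\gtrsim\frac\eta\rho\gtrsim\frac{\eta m}n .
$$

When the classifiers $u$ and $e$ disagree, one of them is wrong. So $\angle(u,e)/\pi\le2R+n^{-10}$, and $R\gtrsim\eta m/n$. Dividing the bound of Theorem 4, used with $\eta/3$, by $R$ completes the proof. ∎

### A.7 Technical Lemma

We use Gaussian concentration for Lipschitz functions and three standard inequalities. Each holds with probability at least $1-2e^{-s}$ for $s\ge1$, with an absolute constant $C$.

- **Quadratic forms (Hanson–Wright).** For a symmetric trace-class $B$, we have $|z^\top Bz-\operatorname{Tr}B|\le Cs\|B\|_F$.

- **Gram matrices** (Bernstein's inequality on a net, as in [17]). Let $B\succeq0$ be trace-class, and let $Z$ have $m$ independent standard Gaussian rows. All eigenvalues of $ZBZ^\top$ lie between $\frac12\operatorname{Tr}B-C\|B\|(m+s)$ and $2\operatorname{Tr}B+C\|B\|(m+s)$.

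- **Relative VC bounds** [21]. Take at most $n$ i.i.d. points and a class of sets of VC dimension $D\ge1$. Simultaneously for all sets in the class, the observed count and the expected count are each at most twice the other plus $C(DL+s)$.

**Lemma 9.** *We have $\mathbb P(\mathcal E)\ge1-n^{-10}$.*

*Proof.* We show that each property fails with probability $O(n^{-12})$.

*(E1).* Apply the Gram matrix bound with $s=20mL$ to each of the at most $n^m$ sets of size $m$. Taking $B$ to be the projector on the head gives the second bound. Taking $B$ to be the tail of $\Sigma$ gives the third.

For the first bound, let $B$ be the restriction of $\Sigma$ to the indices $l\ge k'=\lceil mL^2\rceil$. Then $\|B\|\le2C_0\operatorname{Tr}B/k'$, so the smallest eigenvalue of $ZBZ^\top$ is at least $r_{k'}/4\gtrsim r_m$. The labels only conjugate the Gram matrix by a diagonal matrix of signs.

*(E2).* The class has VC dimension $O(m/L^2)$. With $s=20L$, the additive term in the VC bound is $O(m/L)$, which is at most $m/8$.

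*(E3).* Fix a set $S$ of size $m$ and an index $i$, and condition on the points of $S$. Every configuration with this support and this distinguished index has its $w$ on one fixed line. The half-spaces $\{a:\langle a,w\rangle<1\}$, for $w$ on this line, form a class of bounded VC dimension.

For a configuration, this half-space contains at most two of the $n-m$ remaining points: the deleted one and $i$. The VC bound with $s=20mL$ gives $(n-m)\,\mathbb P_a(\langle a,w\rangle<1)\lesssim m$. This implies (E3), which is trivial for $m\ge n/2$. Take a union bound over $S$ and $i$.

*(E4).* The bound on $t_j$ is a Gaussian tail bound. The path of $i$ in $[n]\setminus\{j\}$ is independent of $z_j$. Write $\dot u=\xi(\tau)u(\tau_0)+q(\tau)$, using the decomposition that attains the local norm.

The function $z\mapsto\int_J|\langle z,q(\tau)\rangle|\,d\tau$ has mean and Lipschitz constant at most $\int_J\|q(\tau)\|\,d\tau$. It exceeds $L$ times this integral with probability at most $e^{-(L-1)^2/2}$. There are $O(n^3)$ cases to consider.

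*(E5).* Condition on all points except $i$. We have $N^{-1}z_i=z_i+t'\hat u$, where $\hat u$ is a unit vector along $u^{(i)}$ and $|t'|\le|t_i|$. Thus

$$
z_i^\top\Gamma_Az_i=(z_i+t'\hat u)^\top\tilde\Gamma_A(z_i+t'\hat u).
$$

The first bound follows from Hanson–Wright and the Gaussian tail bound $|\hat u^\top\tilde\Gamma_{A_0}z_i|\le L\|\tilde\Gamma_{A_0}\|$.

For the second bound, let $\nu=|A\triangle A_0|\ge1$. The projector $P$ on the range of $\tilde\Gamma_A-\tilde\Gamma_{A_0}$ has rank at most $\nu$. So $\|Pz_i\|^2\le\nu L^2$, except with probability $n^{-20\nu}$, and there are at most $n^\nu$ such sets $A$. Finally,

$$
|z_i^\top(\Gamma_A-\Gamma_{A_0})z_i|\le\big(\|Pz_i\|+|t_i|\big)^2\,\|\tilde\Gamma_A-\tilde\Gamma_{A_0}\| .\qquad∎
$$
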